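# How Wide Must a Subsequence Embedding Be: The Exponent for Linear Probes Is ⌈η/2⌉

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subsequence association account of hallucination (Sun et al., 2025), a transformer superposes the subsequences of its prompt in a feature whose dimension is logarithmic in their number, and a linear layer reads that feature. We determine how large the dimension must be for linear probes to tell which patterns of a fixed length $\eta$ occur in the prompt. For prompts of length at most $n$ over a vocabulary of at least $n$ tokens, the answer is $n^{\lceil\eta/2\rceil}$ up to logarithmic factors. The lower bound holds for every encoder, at any depth and precision.

The same law governs typical prompts. Suppose tokens are drawn independently from a Zipf law with exponent $\alpha\ge1$, on a vocabulary of size between $n$ and $\mathrm{poly}(n)$. Reading all patterns correctly with probability $1/2$ then takes dimension $n^{\lceil\eta/2\rceil/\alpha}$, again up to logarithmic factors.

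For $\eta\ge3$, the worst-case exponent falls to 2 when no token repeats. It rises to $\eta$, for any decoder, when the feature is a superposition with arbitrary positive coefficients.

## 1 Introduction

Sun et al. (2025) attribute hallucinations to *triggers*: scattered subsequences of the prompt that the model associates with a wrong answer. Their embedding theorem supplies the mechanism. For a dictionary of $N$ patterns of length at most $\eta$, a hidden feature is a positive combination of nearly orthogonal vectors, one for each pattern present. Its dimension is

$$d=O\big(\epsilon^{-2}\log(|\mathcal V|+N\eta)\big),$$

where $\mathcal V$ is the vocabulary and $\epsilon$ bounds the inner products. A linear layer then turns the feature into logits, and near-orthogonality is taken to keep the associations from interfering.

The theorem describes the form of the feature, but does not say what can be read from it. Simple estimates leave a wide gap. A prompt of length $n$ carries only $n\log_2|\mathcal V|$ bits, yet it can contain about $n^\eta$ patterns. Those patterns are far from independent, so lower bounds for arbitrary sparse features do not apply.

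We therefore ask: *how wide must a feature be before a linear layer can tell which subsequences are present?*

A small example shows the source of the cost. Consider a prompt made of two episodes. Each introduces some characters, mentions some places, and then records those characters leaving. The pattern (*Ann enters*, *Paris*, *Ann leaves*) occurs exactly when Ann and Paris belong to the same episode. This is the parity of two bits, one chosen by the character and one by the place. We will show that linear probes need nearly one dimension for every such pair, and that every two further tokens in the pattern add one bit to the parity.

Our contributions, for fixed $\eta$, are the following.

- **The exact exponent.** Linear probes need dimension $\min(n,|\mathcal V|)^{\lceil\eta/2\rceil}$ up to logarithmic factors, and this dimension suffices (Sections 2.1 and 2.2).
- **The cost of superposition.** If the positive coefficients are arbitrary, any decoder needs dimension $\Theta(\min(n,|\mathcal V|)^{\eta})$ (Section 2.3).
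- **Typical prompts.** Suppose tokens are independent and $m$ of them have probability about $1/n$. Below dimension $c\,(m/\log m)^{\lceil\eta/2\rceil}$, some pattern is misread on almost every prompt (Section 3.1).
- **The role of repetition.** For $\eta\ge3$ and prompts without repeated tokens, the exponent is 2 (Section 3.2).

## 2 Foundation of Subsequence Readout

Three questions organize this section: a) How few dimensions suffice? b) Can any encoder do better? c) What does the superposition form itself cost? All proofs are in Appendix A.

**Setting.** The vocabulary $\mathcal V$ is finite. A *prompt* is a sequence $s$ of at most $n$ tokens, and a *pattern* is a sequence $u\in\mathcal V^\eta$. We write $u\sqsubseteq s$ if deleting tokens from $s$ can produce $u$. Throughout,

$$r=\lceil\eta/2\rceil .$$

**Definition 2.1 (Linear subsequence embedding).** An *embedding* of dimension $d$ assigns a feature $\phi(s)\in\mathbb R^d$ to each prompt and a probe $w_u\in\mathbb R^d$ to each pattern. It *reads* $u$ on $s$ if $\langle w_u,\phi(s)\rangle$ is positive when $u\sqsubseteq s$ and negative otherwise. We write $D(n,\eta)$ for the least dimension in which all patterns can be read on all prompts.

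The encoder $\phi$ is unrestricted, and no margin is required. Allowing biases or ties changes $d$ by at most one.

The definition covers the output layer of Sun et al. Their logits are linear in one attention-weighted average of features, so each difference of logits is a probe. Their feature at a given position concerns the patterns that end in the current token. Appending a common token to all prompts and patterns transfers our lower bounds to that setting, with both lengths increased by one.

### 2.1 Half of Each Pattern Suffices

**Theorem 2.2.** For every $k\ge1$, some embedding of dimension $4k^r+2$ reads all patterns on all prompts that have at most $k$ distinct tokens.

**Insight.** Cut $u$ into halves $u'u''$. Let $\mathrm{first}(u')$ be the position where the leftmost match of $u'$ ends. Let $\mathrm{last}(u'')$ be the position where the rightmost match of $u''$ begins. The pattern occurs exactly when both halves occur and $\mathrm{first}(u')<\mathrm{last}(u'')$, and this comparison is linear.

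One coordinate per half-pattern thus gives dimension at most $2|\mathcal V|^r$, with entries of $O(\log n)$ bits. Polynomial interpolation replaces $|\mathcal V|$ by $k$, at the price of higher precision.

### 2.2 No Encoder Improves the Exponent

**Theorem 2.3.** Let $M\ge2$ be an integer with $|\mathcal V|\ge\eta M$ and $n\ge r\eta M$. There is a dictionary of $M^r$ patterns such that any embedding that reads them on all prompts satisfies

$$d\ \ge\ \left(\frac{M^{1-1/q}}{\big((2q-1)!!\big)^{1/q}}\right)^{r}\qquad\text{for every integer }q\ge1.$$

In particular, $d\ge\big(M/(e\lceil\ln M\rceil)\big)^r$.

**Corollary 2.4.**

(a) For fixed $\eta$ and $m=\min(n,|\mathcal V|)\to\infty$,
$$\Omega\big((m/\log m)^{r}\big)\ \le\ D(n,\eta)\ \le\ 4m^{r}+2 .$$

(b) For every $\delta>0$, there are arbitrarily large dictionaries of $N$ patterns of length $O(\log N)$ that require $d\ge N^{1-\delta}$ on prompts of length $O_\delta(\log^2N)$.

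The constants matter at practical sizes. Take $n=4096$, $\eta=5$ and at least 1365 tokens. The choice $M=273$, $q=6$ gives

$$d\ge 273^{5/2}/\sqrt{10395}>12{,}000 .$$

This exceeds the hidden size, 8192, of the Llama-70B model studied by Sun et al.

> **Takeaway.** A logarithmic width cannot support linear readout of general dictionaries. For some of them the width must be almost the number of patterns, even when the prompts are of polylogarithmic length.

### 2.3 Superposition with Arbitrary Coefficients

The theorem of Sun et al. guarantees only that the coefficients are positive. We ask when that guarantee determines the patterns present.

Given vectors $\varphi(u)\in\mathbb R^d$, a *superposition* for $s$ is any sum $\sum_{u\sqsubseteq s}\mu_u\varphi(u)$ over patterns of length $\eta$, with all $\mu_u>0$. Call $\varphi$ *unambiguous* if two prompts that share a superposition always contain the same patterns.

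**Theorem 2.5.** If $2\le M\le|\mathcal V|$ and $n\ge2\eta M$, then every unambiguous $\varphi$ has $d\ge M^\eta$. Conversely, dimension $2\min(n,|\mathcal V|)^\eta$ suffices.

> **Takeaway.** With arbitrary positive coefficients the exponent is $\eta$, whatever the decoder. The saving in Theorem 2.2 comes from letting the coefficients record positions.

## 3 Which Prompts Are Hard

### 3.1 Typical Prompts

The prompts behind Theorem 2.3 are carefully arranged, but random prompts contain the same arrangement.

**Theorem 3.1.** For each $\eta$ there are constants $c,C>0$ with the following property. Draw $n$ tokens independently from a distribution in which at least $m\ge2$ tokens have probability in $[1/n,2/n]$. If

$$d\le c\,(m/\ln m)^{r},$$

then any embedding of dimension $d$ reads all patterns on the resulting prompt with probability at most $C/m$.

**Corollary 3.2 (Zipf prompts).** Fix $\eta$ and $\alpha\ge1$, and let $n\le|\mathcal V|\le n^{O(1)}$. Draw $n$ tokens independently, the $j$-th token of $\mathcal V$ having probability proportional to $j^{-\alpha}$. The least dimension in which all patterns can be read with probability at least $1/2$ is $n^{r/\alpha}$, up to factors polylogarithmic in $n$.

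### 3.2 Prompts Without Repetition

**Proposition 3.3.** Let $\eta\ge3$, and allow only prompts in which no token repeats. Dimension $n(n-1)+1$ suffices to read all patterns. If $M\ge2$ and $\min(n,|\mathcal V|)\ge3M+\eta-3$, then dimension at least $\big(M/(e\lceil\ln M\rceil)\big)^2$ is necessary.

> **Takeaway.** The exponent grows with $\eta$ because tokens repeat. A few repetitions are enough, and tokens of frequency about $1/n$ provide them.

## 4 Summary of Related Work

**Subsequence containment.** DiCicco and Reichman (2021) study its communication complexity and VC dimension, and show that the containment matrix has rank $|\mathcal V|^\eta$. Bringmann and Ray Chaudhury (2018) study the number of bits in a subsequence sketch.

The closest result is due to Kátai-Urbán et al. (2012). When prompt length is unlimited, the logarithm of the number of possible sets of short subsequences is $|\mathcal V|^{\lceil\eta/2\rceil}$, up to a logarithmic factor. The halved exponent therefore first appears in their work. Counting cannot give our lower bound: when $|\mathcal V|=n$, the logarithm of the number of prompts is only $O(n\log n)$.

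**Sign-rank.** The quantity $D(n,\eta)$ is the sign-rank (Paturi and Simon, 1986) of the containment matrix. Bindua et al. (2026) survey the lower-bound methods. Our upper bounds use polynomials in the manner of Alon, Frankl and Rödl (1985).

Our lower bound starts from the scaling theorem of Forster (2002). His spectral bound gives only $M^{r/2}$ for our dictionary. We replace it with an $\ell_1$–$\ell_\infty$ estimate taken from the sampling of subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015), together with a moment inequality of the type proved by Bonami (1970).

**Capacity of linear readout.** Limits due to dimension are known for softmax outputs (Yang et al., 2018) and for retrieval (Weller et al., 2025). Garg, Kleinberg and Peng (2026) obtain nearly tight bounds for linearly encoded features when every sparse support can occur. Here the encoder is arbitrary, and the supports are only those that a prompt can produce.

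## 5 Conclusion

For fixed pattern length, linear readout of subsequences has exponent $\lceil\eta/2\rceil$, both in the worst case and in the number of distinct tokens of a Zipf prompt. This limits the width in the embedding theorem of Sun et al. for any architecture with a linear output layer.

Our bounds for linear probes leave a logarithmic gap. They show that some pattern is misread, and do not establish a constant error rate. The upper bounds concern dimension only, and are not constructions of small transformers. The exponent under a constant margin remains open.

## A Theoretical Details

### A.1 Notation and Tools

We write $[M]=\{1,\dots,M\}$. The map $\theta$ assigns distinct real numbers to the token sequences of length at most $\eta$. We use two elementary facts and two published results.

**Appending.** For any token $y$, we have $uy\sqsubseteq sy$ if and only if $u\sqsubseteq s$.

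**Interpolation.** Let $\Theta_0\subseteq\Theta\subset\mathbb R$ be finite sets with $|\Theta_0|\le K$. Some polynomial of degree at most $2K$ takes prescribed values on $\Theta_0$ and exceeds a prescribed bound on $\Theta\setminus\Theta_0$. To obtain it, add a large multiple of $\prod_{a\in\Theta_0}(z-a)^2$ to an interpolating polynomial.

**Forster's theorem** (Forster, 2002). Let $v_1,\dots,v_N\in\mathbb R^d$ with $N\ge d$, and suppose every $d$ of them are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\hat v_i=Av_i/\|Av_i\|$ satisfy $\sum_i\hat v_i\hat v_i^\top=(N/d)I$.

**Efron–Stein inequality** (Steele, 1986). Let $Z$ be a function of independent inputs, and let $Z^{(j)}$ be its value after the $j$-th input is resampled. Then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^{(j)})^2$.

### A.2 Proof of Theorem 2.2

Write $u=u'u''$ with $|u'|=r$. Define $\mathrm{first}$ and $\mathrm{last}$ as in Section 2.1, and set $\mathrm{last}=|s|+1$ for the empty sequence.

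A prompt with at most $k$ distinct tokens contains at most $k^r$ possible halves of each kind. By interpolation, there are polynomials $f_s,g_s$ of degree at most $2k^r$ such that:

- $f_s(\theta(u'))$ equals $\mathrm{first}(u')+\frac12$ if $u'\sqsubseteq s$, and is at least $|s|+2$ otherwise;
- $g_s(\theta(u''))$ equals $\mathrm{last}(u'')$ if $u''\sqsubseteq s$, and is at most $0$ otherwise.

The difference $g_s(\theta(u''))-f_s(\theta(u'))$ is positive when both halves occur and $\mathrm{first}(u')<\mathrm{last}(u'')$. In every other case it is negative. It is also a linear function, depending only on $u$, of the $4k^r+2$ coefficients of $f_s$ and $g_s$. Take those coefficients as $\phi(s)$. ∎

### A.3 A Template That Computes Parity

Let $j=r-1$. There are $2r-1$ *roles*: $a_1,\dots,a_j$, $c$, and $\bar a_1,\dots,\bar a_j$. Each role has two *symbols*, distinguished by a superscript bit. Put

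$$A^1=a_j^1\cdots a_1^1,\qquad A^0=a_1^0\cdots a_j^0,\qquad \bar A^1=\bar a_j^1\cdots\bar a_1^1,\qquad \bar A^0=\bar a_1^0\cdots\bar a_j^0 .$$

For $0\le\ell\le j$, *lane* $\ell$ is the word

$$L_\ell=A^1A^0\;c^{\,\ell\bmod 2}\;\bar A^1\bar A^0 .$$

The *template* $T$ is $L_0L_1\cdots L_j$ with the initial $A^1$ and the final $\bar A^0$ removed. Each symbol occurs at most $r$ times in $T$.

**Lemma A.1.** For $b\in\{0,1\}^r$,

$$a_1^{b_1}\cdots a_j^{b_j}\;c^{b_r}\;\bar a_j^{b_j}\cdots\bar a_1^{b_1}\ \sqsubseteq\ T\quad\Longleftrightarrow\quad b_1+\dots+b_r\text{ is even}.$$

*Proof.* If $r=1$, then $T=c^0$ and the claim is clear. Let $r\ge2$ and $h=b_1+\dots+b_j$.

**Step 1: The leftmost match of the first $j$ symbols.** The first $a_1^0$ is in lane 0, and the first $a_1^1$ is in lane 1. Within a lane, $a_{t+1}^0$ lies to the right of both symbols of role $a_t$, while $a_{t+1}^1$ lies to their left or has been removed. So a zero keeps the match in its lane, and a one moves it to the next lane. The match ends in lane $h$, to the left of that lane's $c$-symbol.

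**Step 2: The rightmost match of the last $j$ symbols.** The last $\bar a_1^1$ is in lane $j$, and the last $\bar a_1^0$ is in lane $j-1$. Within a lane, $\bar a_{t+1}^1$ lies to the left of both symbols of role $\bar a_t$, while $\bar a_{t+1}^0$ lies to their right or has been removed. So a one keeps the match in its lane, and a zero moves it to the preceding lane. The match begins in lane $j-(j-h)=h$, to the right of that lane's $c$-symbol.

The whole word occurs exactly when $c^{b_r}$ lies between these two matches. The only $c$-symbol there is $c^{\,h\bmod2}$. ∎

We now pass from symbols to tokens. Cut a prompt into $|T|$ consecutive, possibly empty, intervals, and label them in order by the symbols of $T$. A token *plays* a symbol $\sigma$ if it occurs exactly once in each interval labelled $\sigma$, and nowhere else.

Suppose the tokens of $u$ play distinct symbols $\sigma_1,\dots,\sigma_\eta$. Delete all other tokens from $s$ and all other symbols from $T$. The two remaining words agree up to renaming, so

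$$u\sqsubseteq s\quad\Longleftrightarrow\quad\sigma_1\cdots\sigma_\eta\sqsubseteq T. \tag{1}$$

### A.4 Parities Require Almost Full Dimension

For $x\in\{0,1\}^{r\times M}$ and $i=(i_1,\dots,i_r)\in[M]^r$, put

$$\chi_i(x)=(-1)^{x_{1,i_1}+\dots+x_{r,i_r}} .$$

Write $N=M^r$ and $\kappa=(2q-1)!!$. The AM–GM inequality gives $\kappa\le q^q$.

**Lemma A.2.** Fix vectors $v_i\in\mathbb R^d$ for $i\in[M]^r$. Call $x$ *realized* if some $z\in\mathbb R^d$ satisfies $\chi_i(x)\langle v_i,z\rangle>0$ for all $i$. For every integer $q\ge1$, the fraction of $x$ that are realized is at most

$$N\kappa^r(d/N)^q .$$

*Proof.* We may assume $d<N$, since otherwise the bound is at least 1.

**Step 1: Scaling.** Fix a witness $z$ for each realized $x$. These finitely many strict inequalities survive a small perturbation of the $v_i$, so we may assume that every $d$ of the vectors are independent.

An invertible linear map followed by positive rescaling preserves the set of realized $x$. By Forster's theorem, we may therefore assume that the $N\times d$ matrix $V$ with rows $v_i$ has unit rows and satisfies $V^\top V=(N/d)I$.

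Then $P=(d/N)VV^\top$ is the orthogonal projection onto the column space of $V$. For every $i$,

$$\sum_{i'}P_{ii'}^2=P_{ii}=d/N. \tag{2}$$

**Step 2: A realized $x$ forces a large coordinate.** Let $y=Vz$ have the signs $\chi=\chi(x)$. Since $Py=y$,

$$\|y\|_1=\langle\chi,y\rangle=\langle P\chi,y\rangle\le\|P\chi\|_\infty\|y\|_1 .$$

Hence $\|P\chi\|_\infty\ge1$.

**Step 3: Moments.** For uniform $x$ and any real coefficients $\lambda_i$, we claim that

$$\mathbb E\Big(\sum_i\lambda_i\chi_i(x)\Big)^{2q}\le\kappa^r\Big(\sum_i\lambda_i^2\Big)^q. \tag{3}$$

For $r=1$, expand the power and compare it term by term with the same sum over standard Gaussians, whose $2q$-th moment is the right side.

For larger $r$, write the sum as $\sum_{l}(-1)^{x_{r,l}}Y_l$, where $Y_l$ depends only on the first $r-1$ rows of $x$. Apply the case $r=1$ conditionally on those rows, and then Minkowski's inequality. The moment is at most

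$$\kappa\,\mathbb E\Big(\sum_lY_l^2\Big)^q\le\kappa\Big(\sum_l\big(\mathbb E\,Y_l^{2q}\big)^{1/q}\Big)^q .$$

Induction on $r$ gives (3).

By (2), (3) and Markov's inequality, each coordinate of $P\chi$ has absolute value at least 1 with probability at most $\kappa^r(d/N)^q$. A union bound over the $N$ coordinates completes the proof. ∎

### A.5 Proofs of Theorem 2.3 and Corollary 2.4

First let $\eta=2r-1$. Choose $\eta M$ distinct tokens $a_{t,l}$, $\bar a_{t,l}$ and $c_l$, for $t\in[j]$ and $l\in[M]$. The dictionary consists of the patterns

$$u_i=a_{1,i_1}\cdots a_{j,i_j}\;c_{i_r}\;\bar a_{j,i_j}\cdots\bar a_{1,i_1},\qquad i\in[M]^r. \tag{4}$$

For each $x\in\{0,1\}^{r\times M}$, form a prompt $s_x$ from $T$ by three substitutions:

- replace $a_t^b$ by a list of the tokens $a_{t,l}$ with $x_{t,l}=b$;
- replace $\bar a_t^b$ by a list of the tokens $\bar a_{t,l}$ with $x_{t,l}=b$;
- replace $c^b$ by a list of the tokens $c_l$ with $x_{r,l}=b$.

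Each token occurs at most $r$ times, so $|s_x|\le r\eta M$. By (1) and Lemma A.1, $u_i\sqsubseteq s_x$ exactly when $\chi_i(x)=1$.

If the embedding reads the dictionary, then the vectors $v_i=w_{u_i}$ realize every $x$, with witness $\phi(s_x)$. Lemma A.2 gives $1\le N\kappa^r(d/N)^q$, which rearranges to the first bound. For the second, take $q=\lceil\ln M\rceil$ and use $M^{1/q}\le e$ and $\kappa\le q^q$.

For $\eta=2r$, append one fixed token to all these patterns and prompts. The prompts then have length at most $r(2r-1)M+1\le r\eta M$. ∎

For Corollary 2.4(a), take $M=\lfloor m/(r\eta)\rfloor$ in Theorem 2.3 and $k=m$ in Theorem 2.2. For (b), fix $M$ with $e\lceil\ln M\rceil\le M^\delta$, and let $r$ grow. ∎

### A.6 Proof of Theorem 2.5

Fix a set $\Sigma$ of $M$ tokens and a pattern $u\in\Sigma^\eta$. Let $B_t$ list the tokens of $\Sigma$ other than $u_t$. Consider the prompt

$$s_u=(B_1B_1u_1)(B_2B_2u_2)\cdots(B_{\eta-1}B_{\eta-1}u_{\eta-1})\,B_\eta ,$$

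which has length at most $2\eta M$.

The leftmost match of $u$ uses the displayed tokens $u_1,\dots,u_{\eta-1}$ and then fails, so $u\not\sqsubseteq s_u$.

Every other $v\in\Sigma^\eta$ does occur. Let $t$ be the first index with $v_t\ne u_t$. Match $v_1,\dots,v_{t-1}$ to the displayed tokens, and match $v_t$ in the first copy of $B_t$. For $t\le l<\eta$, match $v_{l+1}$ in the final part $B_lu_l$ of the $l$-th group, which contains every token of $\Sigma$.

A second prompt, made of $\eta$ copies of a list of $\Sigma$, contains all of $\Sigma^\eta$.

Suppose that $\varphi(u)=\sum_{v\ne u}\lambda_v\varphi(v)$, where the sum is over $\Sigma^\eta$. For $K>\max_v|\lambda_v|$,

$$\varphi(u)+K\sum_{v\ne u}\varphi(v)=\sum_{v\ne u}(K+\lambda_v)\varphi(v).$$

The left side is a superposition for the second prompt, and the right side is one for $s_u$. So if $\varphi$ is unambiguous, none of these $M^\eta$ vectors lies in the span of the others. Hence $d\ge M^\eta$.

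Conversely, put $d=2\min(n,|\mathcal V|)^\eta$ and $\varphi(u)=(1,\theta(u),\dots,\theta(u)^{d-1})$. Any $d$ of these vectors are independent, and two superpositions involve at most $d$ of them. Equal superpositions therefore have equal supports. ∎

### A.7 Proofs of Theorem 3.1 and Corollary 3.2

We first treat $\eta=2r-1$, under the weaker assumption that $m$ tokens have probability in $[1/(2n),2/n]$. By increasing $C$, we may assume that $m$ is large in terms of $\eta$. Then $n\ge m/2$ is large too.

**Step 1: Pairing tokens.** Sort the $m$ tokens by probability and pair consecutive ones, forming $\lfloor m/2\rfloor$ pairs. Let $\rho_p\ge1$ be the ratio of the two probabilities in pair $p$. Because the list is sorted,

$$\prod_p\rho_p\le4. \tag{5}$$

Cut the $n$ positions into $|T|$ fixed intervals, each of length at least $n/(2|T|)$, and label them by $T$. Call a pair *good for a role* if its two tokens play the two symbols of that role. A pair is good for at most one role.

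**Step 2: Many pairs are good.** Fix a pair and a role. For the pair to be good, it suffices that a specified token occurs once in each of at most $2r$ specified intervals, and that neither token occurs elsewhere. For $n\ge20$, this has probability at least

$$(4|T|)^{-2r}(1-4/n)^n\ \ge\ \beta:=e^{-5}(4|T|)^{-2r}.$$

So the number $Z$ of good pairs for the role has mean at least $\beta m/3$.

Resampling one position changes $Z$ by at most 2. It changes $Z$ only if the old or the new token is among the $m$ tokens, which has probability at most $4m/n$. The Efron–Stein inequality gives $\operatorname{Var}Z\le8m$.

Put $M=\lfloor\beta m/8\rfloor$, and let $\mathcal G$ be the set of prompts with at least $M$ good pairs for every role. Chebyshev's inequality shows that $\Pr[s\notin\mathcal G]=O_\eta(1/m)$.

**Step 3: Exchanging names.** For $s\in\mathcal G$, select the first $M$ good pairs of each role. Exchanging the two tokens of a pair throughout $s$ does not affect which pairs are good, or for which roles.

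For $x\in\{0,1\}^{r\times M}$, define $x\cdot s$ by the following exchanges:

- for $t\le j$ with $x_{t,l}=1$, exchange the $l$-th selected pair of role $a_t$ and the $l$-th selected pair of role $\bar a_t$;
- if $x_{r,l}=1$, exchange the $l$-th selected pair of role $c$.

In each case the exchange is between the two tokens of the pair. This defines a free action of $\mathbb Z_2^{rM}$ on $\mathcal G$.

Each exchanged token occurs at most $r$ times, so exchanging pair $p$ changes the probability of the prompt by a factor of at most $\rho_p^r$. By (5), the probabilities of two prompts in one orbit differ by a factor of at most $4^r$.

**Step 4: Each orbit is hard.** Fix an orbit and a prompt $s_0$ in it. From each selected pair, take the token that plays the symbol with superscript 0 in $s_0$. Name these tokens $a_{t,l}$, $\bar a_{t,l}$ and $c_l$, and form the dictionary (4).

In $x\cdot s_0$, these tokens play the symbols whose superscripts are the corresponding entries of $x$. By (1) and Lemma A.1, $u_i\sqsubseteq x\cdot s_0$ exactly when $\chi_i(x)=1$. So the embedding can read all patterns on $x\cdot s_0$ only if the vectors $w_{u_i}$ realize $x$.

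Take $q=\lceil\ln M\rceil$. For a small enough constant $c$, the hypothesis on $d$ implies $d\le\big(M/(e^2q)\big)^r$. Lemma A.2 then bounds the fraction of realized $x$ by

$$M^rq^{qr}(e^2q)^{-qr}\le M^{-r}.$$

Conditionally on the orbit, all patterns are thus read with probability at most $4^rM^{-r}$. Adding $\Pr[s\notin\mathcal G]$ gives $O_\eta(1/m)$.

**Even $\eta$.** Condition on the last token $y$ of the prompt. The features $\phi(s'y)$ and the probes $w_{uy}$ form an embedding for patterns $u$ of length $\eta-1$ and prompts $s'$ of length $n-1$. The interval $[1/n,2/n]$ is contained in $[1/(2(n-1)),2/(n-1)]$. So the odd case applies, with the same value of $r$. ∎

For Corollary 3.2, let $H=\sum_{l\le|\mathcal V|}l^{-\alpha}$, so that $1\le H=O(\log n)$. Token $l$ has probability in $[1/n,2/n]$ whenever

$$(n/(2H))^{1/\alpha}\le l\le(n/H)^{1/\alpha}.$$

There are $\Omega\big((n/\log n)^{1/\alpha}\big)$ such tokens, and Theorem 3.1 gives the lower bound.

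The expected number of distinct tokens in the prompt is at most $n$ when $\alpha=1$. When $\alpha>1$, it is at most $\sum_l\min(1,nl^{-\alpha})=O(n^{1/\alpha})$. Markov's inequality and Theorem 2.2 give the upper bound. ∎

### A.8 Proof of Proposition 3.3

If no token of $s$ repeats, then $u\sqsubseteq s$ exactly when $u_tu_{t+1}\sqsubseteq s$ for every $t<\eta$. By interpolation, some polynomial $f_s$ of degree at most $n(n-1)$ vanishes at $\theta(ab)$ when $ab\sqsubseteq s$, and is at least 1 there otherwise. The quantity

$$\sum_{t=1}^{\eta-1}\Big(\frac1{2\eta}-f_s\big(\theta(u_tu_{t+1})\big)\Big)$$

is positive if $u\sqsubseteq s$ and negative otherwise. It is linear in the $n(n-1)+1$ coefficients of $\frac1{2\eta}-f_s$. This proves the upper bound.

For the lower bound, use the two-episode template

$$a_1^0\,c^0\,\bar a_1^0\;\,a_1^1\,c^1\,\bar a_1^1 .$$

It contains $a_1^{b_1}c^{b_2}\bar a_1^{b_1}$ exactly when $b_1+b_2$ is even. The substitution of Appendix A.5, with $r=2$, now produces prompts in which each of $3M$ tokens occurs once. Append the same $\eta-3$ fresh tokens to all prompts and patterns. Lemma A.2 with $q=\lceil\ln M\rceil$ gives $d\ge\big(M/(e\lceil\ln M\rceil)\big)^2$. ∎
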